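# The price of fanning out in online multi-step conformal prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods can keep the cumulative coverage error of $H$ forecast horizons within $\pm O(H)$, whatever the number $T$ of forecast origins. We show that this guarantee cannot in general be retained if the intervals must also fan out, that is, never narrow as the horizon increases, unless almost all of them have conditional coverage near zero or one.

For symmetric intervals around the optimal forecasts of a Gaussian linear process with moving-average weights $\theta_h$, the smallest attainable bound on the error is
$$\max_{1\le h<H}\min\left\{|\theta_h|^{-1},\ T^{1/5}+(|\theta_h|T)^{1/2}\right\},$$
up to a factor logarithmic in $T$, for fixed $H$ and bounded weights. This is $T^{1/5}$ for white noise and of order $T^{1/3}$ in the worst case. For a stationary AR(1) process it grows exponentially in $H$ until it reaches order $T^{1/3}$. The lower bound holds even if the process is known. The matching method takes the model as an input, but its coverage guarantee holds for all data.

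For deterministic methods, fixed $H$ and arbitrary bounded scores shared by all horizons, fanning out raises the best common bound on coverage error and quantile regret from $O(\sqrt T)$ to order $T^{2/3}$.

**Keywords:** Conformal prediction; Fan chart; Forecast horizon; Long-run coverage; Lower bound.

## 1 Introduction

Suppose that a time series $\{y_t\}$ is observed sequentially. At each origin $t=1,\dots,T$ and each horizon $h\in[H]$, a forecaster issues a point forecast $\hat y_{t+h|t}$, with error $e_{t+h|t}=y_{t+h}-\hat y_{t+h|t}$. The *score* $s_{t+h|t}$ is either the absolute error, which gives symmetric intervals, or the signed error, which gives one end of an interval. The prediction set contains the values whose score is at most a threshold $q_{t+h|t}\in[-\infty,\infty]$. For a miscoverage rate $\alpha\in(0,1/2)$, put
$$\mathrm{err}_{t+h|t}=\mathbb 1\{s_{t+h|t}>q_{t+h|t}\},\qquad E_{n,h}=\sum_{t=1}^n(\mathrm{err}_{t+h|t}-\alpha),$$
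with $E_{n,h}=0$ for $n\le0$. A method has *tolerance* $B$ if $|E_{n,h}|\le B$ for all $n\le T$ and $h\in[H]$, on every data sequence. It *fans out* if
$$q_{t+1|t}\le q_{t+2|t}\le\dots\le q_{t+H|t}\quad\text{for every }t.\tag{1}$$

Wang & Hyndman (2024) obtain a tolerance that is linear in $H$ and independent of $T$. They also report that their intervals tend to fan out, and count this in favour of their method. We ask whether the tendency can be made a guarantee at no cost in tolerance.

It cannot. When two horizons have nearly the same errors, Equation 1 lets a method raise the coverage of the longer horizon relative to the shorter, but hardly lets it do the reverse. The difference of the two cumulative errors is then nearly a submartingale, and a bounded submartingale can accumulate only a limited variance. Yet adjusting the threshold adds to that variance, and adjustments are needed to control either error on its own.

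## 2 Related work

### 2.1 Conformal prediction for multi-step forecasting

Gibbs & Candès (2021) and Angelopoulos, Candès & Tibshirani (2023) obtain long-run coverage by feeding past miscoverage back into the threshold. Wang & Hyndman (2024) extend this to $h$-step forecasts. We use the following case of their Proposition 3.3.

**Theorem 2.1** (Wang & Hyndman 2024). *Let $A>0$, and let $r$ equal $+\infty$ on $[A,\infty)$ and $-\infty$ on $(-\infty,-A]$. For any finite scores, the thresholds $q_{t+h|t}=r(E_{t-h,h})$ give $|E_{n,h}|\le A+h$ for all $n$.*

El Halabi & Brandt (2026) analyse adaptive conformal inference with delayed feedback, and He & Yang (2026) give minimax rates for calibrating overlapping scores. These results do not impose an order on the horizons.

### 2.2 Ordered prediction sets

The closest work orders forecasts across *quantile levels*. The **multi-level quantile tracker** of Ding, Gibbs & Tibshirani (2025) avoids crossings, has a no-regret guarantee, and has calibration error $O(1/T)$ around point forecasts with bounded errors. Ochoa Rivera & Tewari (2026) also construct sets nested across levels. In that problem all the ordered thresholds are compared with one outcome. In Equation 1 they are compared with different outcomes, and we show that the $O(1/T)$ rate is then unattainable in general.

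### 2.3 Lower bounds for online conformal prediction

Gui, Barber & Ma (2026) study one-step prediction with a tolerance of order $T^{1-\beta}$. They show that the optimal cumulative error in conditional coverage, for i.i.d. data, is of order $T^{\max\{1/2,\beta\}}$. Liu (2026) bounds the cost of hard coverage constraints in set size. In the one-step problem, therefore, any polynomially growing tolerance allows the average conditional coverage error to vanish. Under Equation 1, we find that a tolerance of $o(T^{1/5})$ forces degenerate intervals even for Gaussian white noise. We know of no earlier lower bound for ordering across horizons.

## 3 Multi-step conformal prediction with fanning intervals

We first describe the setting and prove the lower bound. We then give a method that nearly attains it, and finally turn to arbitrary score sequences.

### 3.1 Setup

Throughout, $T,H\ge2$ and $B\ge H$.

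**Optimal forecast errors.** Let $\mathcal F_t$ contain the data up to time $t$ and any independent randomization used by the method. Thresholds issued at time $t$ are $\mathcal F_t$-measurable. Our model is the MA($h-1$) representation
$$e_{t+h|t}=\sum_{i=0}^{h-1}\theta_i\epsilon_{t+h-i},\qquad\theta_0=1,\qquad\sum_{i=0}^{H-1}|\theta_i|\le\Lambda,\tag{2}$$
where $\epsilon_t\sim N(0,1)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Up to scale, this describes the optimal forecasts of any causal, invertible Gaussian ARIMA process. Two forecasts of the same target satisfy
$$e_{t+h|t-1}=e_{t+h|t}+\theta_h\epsilon_t.\tag{3}$$

Let $\sigma_h^2=\sum_{i<h}\theta_i^2\in[1,\Lambda^2]$ and $G_h(q)=\mathbb P(s_{t+h|t}>q)$. Thus $G_h(q)=\Phi(-q/\sigma_h)$ for signed scores, and $G_h(q)=\min\{1,2\Phi(-q/\sigma_h)\}$ for absolute scores. Differentiating in the variance gives
$$|G_{h+1}(q)-G_h(q)|\le\theta_h^2.\tag{4}$$
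The conditional miscoverage probability at origin $t$ is $p_{t,h}=G_h(q_{t+h|t})$.

**Informative intervals.** Long-run coverage can be achieved without looking at the data (Bastani et al. 2022). The *all-or-nothing rule* sets every threshold at its $j$th origin to $-\infty$ if $\lfloor j\alpha\rfloor>\lfloor(j-1)\alpha\rfloor$, and to $+\infty$ otherwise. It fans out and keeps $|E_{n,h}|<1$. To exclude such rules, let $\varphi(p)=p(1-p)$, and call a method *$\kappa$-informative*, for $\kappa>0$, if under Equation 2
$$\frac1T\sum_{t=1}^T\mathbb E\,\varphi(p_{t,h})\ge\kappa\quad\text{for every }h\in[H].$$
This asks only that a fixed fraction of intervals have conditional coverage bounded away from zero and one. Oracle intervals give the value $\alpha(1-\alpha)$.

**Notation.** Positive constants $c,C$ may change between occurrences and depend only on $\alpha,\kappa,\Lambda$, unless stated otherwise. We write $\|x\|$ for the distance from $x$ to the nearest integer. With $1/0=\infty$, define
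$$\beta_T(\delta)=\min\{\delta^{-1},\,T^{1/5}+\sqrt{\delta T}\},\qquad\beta^*=\max_{1\le h<H}\beta_T(|\theta_h|).$$

*Remark.* Without Equation 1, an informative method can have tolerance $O(H)$. Choose thresholds so that $p_{t,h}$ equals $\alpha-\gamma E_{t-h,h}$, clipped to $[0,1]$, using infinite thresholds at the endpoints. Theorem 2.1 gives tolerance $1/\gamma+H$. Expanding the square,
$$0\le\mathbb EE_{T,h}^2\le2hT+2\sum_t\mathbb E[(p_{t,h}-\alpha)E_{t-h,h}]\le2hT-\frac2\gamma\sum_t\mathbb E(p_{t,h}-\alpha)^2.$$
The mean squared error of the conditional coverage is therefore at most $\gamma h$, and we take $\gamma$ to be a small multiple of $1/H$.

### 3.2 Lower bounds for optimal forecasts

#### 3.2.1 Properties of cumulative coverage errors

Several intervals await their outcomes at any time, so a method might try to make their errors cancel. The next lemma, proved in Appendix A.1, limits this.

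**Lemma 3.1.** *Let $Z\sim N(0,1)$, and let $f$ be bounded, measurable and integer-valued.*

*(a) If $g$ is smooth and $|g'|\le K$, then $\operatorname{Var}f(Z)\le(2+2\pi K)^2\operatorname{Var}\{f(Z)-g(Z)\}$.*

*(b) If $W\sim N(0,\sigma^2-1)$ is independent of $Z$, then $\mathbb E\operatorname{Var}\{f(Z+W)\mid W\}\ge\sigma^{-2}\operatorname{Var}f(Z+W)$.*

For $h<H$, we measure the disagreement between neighbouring horizons by
$$a_{t,h}=p_{t,h}-p_{t,h+1},\qquad w_{t,h}=\operatorname{Var}(\mathrm{err}_{t+h|t}-\mathrm{err}_{t+h|t-1}\mid\mathcal F_t).$$
The first compares intervals with the same origin, and the second compares intervals with the same target.

**Proposition 3.2** (Fanning out limits disagreement). *Under Equation 2, a method that fans out and has tolerance $B$ satisfies, for every $h<H$,*
$$\sum_{t=1}^T\mathbb E|a_{t,h}|+\sum_{t=2}^T\mathbb Ew_{t,h}\le C(B^2+B\theta_h^2T).$$

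*Proof.* Put $X_{n,k}=\mathbb E[E_{n,k}\mid\mathcal F_{n+1}]$ for $0\le n\le T$. Then $|X_{n,k}|\le B$ and
$$\mathbb E[X_{n,k}\mid\mathcal F_n]=X_{n-1,k}+p_{n,k}-\alpha.\tag{5}$$

Condition on $\mathcal F_n$, which fixes all thresholds in $X_{n,k}$. Intervals with targets up to $n$ contribute constants. An interval with target $n+1+i$, where $1\le i<k$, has an error equal to a known quantity, plus $\theta_i\epsilon_{n+1}$, plus independent $N(0,\sigma_i^2)$ noise. Its contribution is a smooth function of $\epsilon_{n+1}$ with derivative bounded by $|\theta_i|$. Hence, for $n\ge k$,
$$X_{n,k}=\mathrm{err}_{n+1|n+1-k}+g_{n,k}(\epsilon_{n+1}),\qquad|g_{n,k}'|\le\Lambda.\tag{6}$$

Let $Y_n=2B+X_{n,h}-X_{n,h+1}\in[0,4B]$, and take $n=t+h-1\le T$. Given $\mathcal F_t$, both $\mathrm{err}_{t+h|t}$ and $\mathrm{err}_{t+h|t-1}$ are functions of $e_{t+h|t}$, by Equation 3. Apply Lemma 3.1(a) given $\mathcal F_n$, and then Lemma 3.1(b) given $\mathcal F_t$. This yields
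$$\mathbb E[\operatorname{Var}(X_{n,h}\mid\mathcal F_n)\mid\mathcal F_t]\ge c\,\varphi(p_{t,h})\qquad(t\ge1),\tag{7}$$
$$\mathbb E[\operatorname{Var}(Y_n\mid\mathcal F_n)\mid\mathcal F_t]\ge c\,w_{t,h}\qquad(t\ge2).\tag{8}$$

For every $1\le n\le T$, Equation 5 gives $\mathbb E[Y_n\mid\mathcal F_n]=Y_{n-1}+a_{n,h}$. Equations 1 and 4 give $a_{n,h}\ge-\theta_h^2$. It follows that $\sum_n\mathbb E|a_{n,h}|\le2B+2\theta_h^2T$, and that
$$\mathbb E[Y_n^2\mid\mathcal F_n]\ge Y_{n-1}^2-8B\theta_h^2+\operatorname{Var}(Y_n\mid\mathcal F_n).$$
Summing, we obtain $\sum_n\mathbb E\operatorname{Var}(Y_n\mid\mathcal F_n)\le12B^2+8B\theta_h^2T$. Equation 8 now bounds the sum of $\mathbb Ew_{t,h}$ over $t\le T-h+1$. The remaining terms total at most $h\le B$. □

The next result shows that an informative method must keep adjusting its thresholds. We measure movement modulo one, so that the jumps of the all-or-nothing rule are not counted.

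**Proposition 3.3** (Coverage control requires movement). *Under Equation 2, consider a $\kappa$-informative method with tolerance $B$. For $h<H$, let $M=\sum_{t=2}^T\mathbb E\|p_{t,h}-p_{t-1,h}\|$. Then $T\le CB^3(1+M)$.*

*Proof.* Equations 5–7 did not use Equation 1. Drop the subscript $h$ and let $v_n=\operatorname{Var}(X_n\mid\mathcal F_n)$. For $n\ge h$, Equation 6 gives $v_n\le C$.

A Lipschitz function on $[0,1]$ that vanishes at both endpoints is Lipschitz, with the same constant, for the distance $\|p-p'\|$. Applying this to $\varphi$, and then using Equation 7 and Jensen's inequality, we have
$$\begin{aligned}\sum_{n=1}^T\mathbb E[\varphi(p_n)v_n]&\ge\sum_{t=1}^{T-h+1}\mathbb E[\varphi(p_t)v_{t+h-1}]-ChM\\&\ge c\sum_{t=1}^{T-h+1}\mathbb E[\varphi(p_t)^2]-ChM\ \ge\ c_1T-Ch(1+M),\end{aligned}\tag{9}$$
for a constant $c_1>0$.

Let $\omega(p)$ be $B(p-\alpha)/c_1$ clipped to $[-1,1]$, and define
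$$\Psi(x,p)=\varphi(p)\{x^2+2Bx\,\omega(p)\},\qquad|x|\le B.$$
Then $|\Psi|\le B^2$. As a function of $p$, $\Psi$ is $CB^3$-Lipschitz and vanishes at $0$ and $1$. With $u=p_n-\alpha$, Equation 5 gives
$$\mathbb E[\Psi(X_n,p_n)-\Psi(X_{n-1},p_n)\mid\mathcal F_n]=\varphi(p_n)\{v_n+u^2+2X_{n-1}u+2B\omega(p_n)u\}.$$
The last two terms in braces sum to at least $-2B|u|(1-B|u|/c_1)_+\ge-c_1/2$. The right side is therefore at least $\varphi(p_n)v_n-c_1/8$.

On the other hand, since $X_0=0$,
$$\sum_{n=1}^T\{\Psi(X_n,p_n)-\Psi(X_{n-1},p_n)\}=\Psi(X_T,p_T)+\sum_{n=2}^T\{\Psi(X_{n-1},p_{n-1})-\Psi(X_{n-1},p_n)\},$$
which has expectation at most $CB^3(1+M)$. Equation 9 and $h\le B$ complete the proof. □

#### 3.2.2 The smallest possible tolerance

**Proposition 3.4** (Lower bound). *Under Equation 2, suppose that a $\kappa$-informative method fans out and has tolerance $B$. The method may be randomized and may know the model.*

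*(a) For absolute scores, $B\ge c\,\beta^*$.*

*(b) For signed scores, $B\ge c\min\{T^{1/5},|\theta_h|^{-1/3}\}$ for every $1\le h<H$.*

*(c) For signed scores and $1\le h\le H-2$, let $\Delta=|\theta_h-\theta_{h+1}|$ and $\delta=\max\{|\theta_h|,|\theta_{h+1}|\}$. If $\Delta>0$, then $B\ge c\min\{\sqrt{\Delta T},\Delta/\delta^2\}$.*

*Proof.* We may assume $T\ge1/\kappa$, since otherwise all the claimed bounds are at most a constant. Call a threshold *moderate* if its miscoverage probability satisfies $\varphi(p)\ge\kappa/2$. Since $\varphi\le1/4$, the expected number of moderate thresholds at each horizon, among origins $1,\dots,T-1$, is at least $2\kappa T-1\ge\kappa T$. Moderate thresholds lie in $[-C,C]$. For absolute scores they also exceed a constant $c_2>0$.

Let $p'_{t,h}=\mathbb E[\mathrm{err}_{t+h|t-1}\mid\mathcal F_t]$. An integer-valued random variable with mean $\mu$ has variance at least $\|\mu\|(1-\|\mu\|)\ge\|\mu\|/2$. Hence
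$$\|p_{t,h}-p'_{t,h}\|\le2w_{t,h}.\tag{10}$$

*Part (b).* Put $\delta=|\theta_h|$ and $Q=B^2+B\delta^2T$. For either score, given $\mathcal F_{t-1}$, the variable $p'_{t,h}$ is a $\delta$-Lipschitz function of $\epsilon_t$ with mean $p_{t-1,h+1}$. So $\mathbb E|p'_{t,h}-p_{t-1,h+1}|\le\delta$, and
$$\mathbb E\|p_{t,h}-p_{t-1,h}\|\le2\mathbb Ew_{t,h}+\delta+\mathbb E|a_{t-1,h}|.$$
Propositions 3.2 and 3.3 now give, for either score,
$$T\le CB^3(Q+\delta T)=C(B^5+B^4\delta^2T+B^3\delta T).\tag{11}$$
Since $\delta\le\Lambda$, this proves (b).

*Part (a).* Keep the same $\delta$ and $Q$, and write $q=q_{t+h|t-1}$ and $r=\theta_h\epsilon_t$. Given $\mathcal F_t$, the quantity $w_{t,h}$ is the variance of
$$f(U)=\mathbb 1\{|U|>q_{t+h|t}\}-\mathbb 1\{|U+r|>q\},\qquad U\sim N(0,\sigma_h^2).$$
It is at least the second moment of the odd part of $f$, which is $\frac12(\mathbb 1\{|U-r|>q\}-\mathbb 1\{|U+r|>q\})$. If $|r|\le q$, this odd part has modulus $1/2$ on $(q,q+|r|)$.

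Thus $w_{t,h}\ge c\delta|\epsilon_t|$ whenever $q$ is moderate and $|\epsilon_t|\le c_2/\Lambda$. As $q$ and $\epsilon_t$ are independent, Proposition 3.2 gives $\delta T\le CQ$. Consequently
$$B\ge c\min\{\sqrt{\delta T},\delta^{-1}\}.$$
If $\delta\ge T^{-3/5}$, this shows $B\ge c\beta_T(\delta)$. If $\delta<T^{-3/5}$, substitute $\delta T\le CQ$ into Equation 11. We obtain $B\ge c\min\{T^{1/5},\delta^{-1/2}\}=cT^{1/5}$, while $\beta_T(\delta)\le2T^{1/5}$.

*Part (c).* Let $q=q_{t+h|t-1}$ again. Equations 1, 3 and 4 give
$$p'_{t,h}=G_h(q-\theta_h\epsilon_t),\qquad p'_{t,h+1}\le G_h(q-\theta_{h+1}\epsilon_t)+\delta^2.$$
Suppose that $q$ is moderate and $(\theta_h-\theta_{h+1})\epsilon_t\in[\Delta,2\Delta]$. This happens at $cT$ or more origins in expectation. Both arguments of $G_h$ are then bounded, so
$$c\Delta-\delta^2\le p'_{t,h}-p'_{t,h+1}\le1-c.$$
Since $\Delta\le\Lambda$, it follows that $\|p'_{t,h}-p'_{t,h+1}\|\ge c\Delta-\delta^2$. By Equation 10, the left side is always at most $2w_{t,h}+|a_{t,h}|+2w_{t,h+1}$. Proposition 3.2, applied at $h$ and $h+1$, gives $\Delta T\le C(B^2+B\delta^2T)$, which proves (c). □

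### 3.3 Fanning multi-step conformal prediction

#### 3.3.1 The FMCP method

The lower bound suggests changing the thresholds rarely, and correcting the gap between two horizons only as fast as their difference in variance permits. The **fanning multi-step conformal prediction** (FMCP) method does both. Its inputs are $T$, $B$, the weights in Equation 2, and a tuning parameter $b$.

Let $a_0=\frac12\min\{\alpha,\frac12-\alpha\}$ and $J=[\alpha-a_0,\alpha+a_0]$. If $G_h(q)\in J$, then $q\in[c,C]$ for either score. Differentiating in the variance gives a constant $c_0=c_0(\alpha,\Lambda)>0$ such that
$$G_{h+1}(q)-G_h(q)\ge c_0\theta_h^2\quad\text{whenever }G_h(q)\in J.\tag{12}$$

Take $b\ge H/a_0$. Divide the origins into blocks of length $L=\lceil b^2\rceil$, and let $\tau(t)$ be the first origin in the block containing $t$. Put $D_{n,1}=E_{n,1}$ and $D_{n,h+1}=E_{n,h+1}-E_{n,h}$. With step sizes $\gamma_1=1/b$ and $\gamma_{h+1}=\min\{1/b,c_0\theta_h^2\}$, the iteration is
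$$p_{t,h}=\alpha-\sum_{k=1}^h\gamma_k\operatorname{sign}(D_{\tau(t)-H,k}),\qquad q_{t+h|t}=G_h^{-1}(p_{t,h}).\tag{13}$$
All the quantities used are known at time $t$.

**Safeguard.** At the first origin $t$ with $\max_h|E_{t-H,h}|>B-2H$, switch permanently to the all-or-nothing rule. This is a permanent version of the truncation used by Gui, Barber & Ma (2026).

#### 3.3.2 Coverage guarantees

**Proposition 3.5** (Upper bound). *There is a constant $C=C(\alpha,\Lambda)$ such that the following holds for either score. If*
$$B\ge CH^2(H+\beta^*)\log(HT),$$
*then FMCP, with a suitable $b$, fans out and has tolerance $B$ on every data sequence. Under Equation 2, with probability at least $1-1/T$,*
$$\max_{t\le T,\ h\le H}|p_{t,h}-\alpha|\le\min\left\{\frac\alpha2,\ \frac{CH^3\log(HT)}B\right\}.$$
*In particular, the method is $\alpha/8$-informative.*

*Proof.* Equation 13 gives $|p_{t,h}-\alpha|\le H/b\le a_0$. By Equation 12,
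$$G_{h+1}(q_{t+h|t})\ge p_{t,h}+c_0\theta_h^2\ge p_{t,h+1},$$
so the thresholds fan out. If the safeguard has not acted by origin $n$, then $|E_{n-H,h}|\le B-2H$, and so $|E_{n,h}|\le B-H$. The all-or-nothing rule adds less than one. This proves both claims for arbitrary data.

Now assume Equation 2, take $b\ge\max\{\beta^*,H/a_0\}$, and run Equation 13 without the safeguard. For $0\le m<n\le T$, define $N_{m,n,k}$ by
$$D_{n,k}-D_{m,k}=-\gamma_k\sum_{t=m+1}^n\operatorname{sign}(D_{\tau(t)-H,k})+N_{m,n,k}.\tag{14}$$

We first bound these noise terms. For $k=1$, the noise is the sum of $\xi_t=\mathrm{err}_{t+1|t}-p_{t,1}$, and we set $\nu_1=1$. For $k=h+1$, pairing intervals with the same target shows that it differs by at most $2$ from $\sum_{t=m+2}^n\xi_t$, where
$$\xi_t=(\mathrm{err}_{t+h|t-1}-p_{t-1,h+1})-(\mathrm{err}_{t+h|t}-p_{t,h}).$$
Put $\delta=|\theta_h|$. We have $G_h^{-1}=\sigma_hG_1^{-1}$, and $G_1^{-1}$ is bounded and Lipschitz on $J$. So the two levels in $\xi_t$, and also the two thresholds, differ by at most $C(\delta^2+Hb^{-1}\mathbb 1\{t=\tau(t)\})$. The two scores differ by at most $\delta|\epsilon_t|$. Given $\mathcal F_t$, the density of $s_{t+h|t}$ is at most one. Therefore
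$$\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le C(\delta+Hb^{-1}\mathbb 1\{t=\tau(t)\}).$$
Over $j$ consecutive origins, these deterministic bounds sum to at most $C(j\nu_k+1)$, where $\nu_k=\delta+H/b^3$.

For every $k$, the variable $\xi_t$ is bounded by $2$, is $\mathcal F_{t+H-1}$-measurable, and has mean zero given $\mathcal F_{t-1}$. Each residue class modulo $H$ is thus a martingale difference sequence. By Freedman's (1975) inequality, such a sum with total conditional variance at most $S$ exceeds $C(\sqrt{S\ell}+\ell)$ in modulus with probability at most $2e^{-\ell}$.

Take $\ell=\log(2H^2T^3)$ and $\lambda=H\ell$. A union bound, followed by the Cauchy–Schwarz inequality over the classes, shows that with probability at least $1-1/T$,
$$|N_{m,n,k}|\le C\left(\sqrt{(n-m)\nu_k\lambda}+\lambda\right)\quad\text{for all }m,n,k.$$

Work on this event. If $D_{n,k}>0$, let $m<n$ be the last index with $D_{m,k}\le0$. Every sign in Equation 14 with $t>m+L+H$ is then $+1$. The case $D_{n,k}<0$ is symmetric, so
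$$\begin{aligned}|D_{n,k}|&\le2\gamma_k(L+H)+C\lambda+\max_{0\le j\le T}\{C\sqrt{j\nu_k\lambda}-\gamma_kj\}\\&\le C\left(b+\lambda+\min\{\sqrt{T\nu_k\lambda},\ \nu_k\lambda/\gamma_k\}\right).\end{aligned}$$
For $k=1$ we have $\nu_1/\gamma_1=b$. For $k=h+1$, the condition $b\ge\beta_T(\delta)$ leaves two cases.

1. If $b\ge1/\delta$, then $\nu_k\le2\delta$, and so $\nu_k/\gamma_k\le Cb$.
2. If $b\ge T^{1/5}+\sqrt{\delta T}$, then $T\nu_k\le2Hb^2\le2\lambda b^2$.

In all cases $|D_{n,k}|\le Cb\lambda$. Hence $|E_{n,h}|\le C_1H^2b\log(HT)$ for a constant $C_1=C_1(\alpha,\Lambda)$.

Choose $b=B/\{2C_1H^2\log(HT)\}$. The hypothesis on $B$ ensures that $b\ge\max\{\beta^*,H/a_0\}$ and $B\ge4H$. On our event, $|E_{n,h}|\le B/2\le B-2H$. The safeguard therefore never acts, and $|p_{t,h}-\alpha|\le H/b$ throughout. Finally, the event has probability at least $1/2$, and on it $\varphi(p_{t,h})\ge\alpha/4$. □

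*Remark.* Proposition 3.4 does not depend on demanding coverage for every sequence. Suppose that a fanning, $\kappa$-informative method has $\max_{n,h}|E_{n,h}|\le B$ only with probability $1-2\kappa$ under Equation 2. Adding the safeguard, triggered at level $B$, gives a $\kappa/2$-informative method with tolerance $B+2H\le3B$. The same lower bounds follow.

### 3.4 Arbitrary score sequences

We now drop Equation 2. Call the scores *unrevised* if $s_{t+h|t}=s_{t+h}$ for a single sequence $\{s_t\}$. This holds for any data when the point forecast of each target is never revised, as with seasonal naive forecasts up to one seasonal period ahead.

Let $\mathcal L(s,q)=(1-\alpha)(s-q)_++\alpha(q-s)_+$ be the quantile loss. The worst-case regret over unrevised scores in $[0,1]$ is
$$R=\sup_{\{s_t\}}\max_{h\in[H]}\left\{\sum_{t=1}^T\mathcal L(s_{t+h},q_{t+h|t})-\min_q\sum_{t=1}^T\mathcal L(s_{t+h},q)\right\}.$$
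In this subsection, tolerance refers to the same class of sequences. For fixed $H$, separate quantile trackers with learning rate $T^{-1/2}$ have both $B$ and $R$ of order at most $\sqrt T$ (Wang & Hyndman 2024, Proposition 3.4; Quanrud & Khashabi 2015).

**Proposition 3.6** (Coverage against regret). *Consider unrevised scores in $[0,1]$.*

*(a) Every deterministic method that fans out and has tolerance $B$ satisfies $R+B\ge c\min\{T,T^2/B^2\}$, where $c=c(\alpha)$.*

*(b) For every $b\in[\sqrt T,T]$, some deterministic method fans out and has tolerance $CHb$ and regret $R\le C(Hb+T^2/b^2)$, where $C$ is absolute.*

The proof is in Appendix A.2. For deterministic fanning methods and fixed $H$, sublinear regret is thus attainable exactly when $B/\sqrt T\to\infty$. The smallest value of $\max\{R,B\}$ is of order $T^{2/3}$.

## 4 Examples

Fix $\kappa\le\alpha/8$, and let $B^*$ be the infimum of the tolerances $B\ge H$ of fanning, $\kappa$-informative methods. All innovations below are Gaussian. In every example, tolerance $O(H)$ is attainable without fanning out.

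### 4.1 White noise and random walks

Fix $H$. For white noise, or a seasonal random walk with period at least two, $\theta_1=0$ and $\beta^*=T^{1/5}$. For either score,
$$cT^{1/5}\le B^*\le CT^{1/5}\log T,$$
with constants that may depend on $H$. For the ordinary random walk, $\beta^*=1$ and $B^*=O(\log T)$. Fanning out is cheap when the error variance grows appreciably at every step.

### 4.2 A least favourable process

Every process has $\beta^*\le2T^{1/3}$. For the MA(1) process with $\theta_1=T^{-1/3}$, Proposition 3.4(a) gives $B^*\ge cT^{1/3}$ for absolute scores. Part (c) gives the same for signed scores if $H\ge3$. In these cases, for fixed $H$ and $\Lambda\ge2$, the worst-case rate for the average coverage error is $T^{-2/3}$, up to a logarithm, in place of $T^{-1}$.

### 4.3 Linear autoregressive process

**Corollary 4.1.** *Let $y_t=\rho y_{t-1}+\epsilon_t$ with $0<|\rho|<1$, and let $H\ge3$. For either score,*
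$$c\min\{|\rho|^{-H},T^{1/3}\}\le B^*\le CH^3\log(HT)\min\{|\rho|^{-H},T^{1/3}\},$$
*where $c$ and $C$ depend only on $\alpha$, $\kappa$ and $\rho$.*

*Proof.* Here $\theta_h=\rho^h$, and we can take $\Lambda=1/(1-|\rho|)$ for all $H$. Proposition 3.5 gives the upper bound.

The lower bound is trivial if $|\rho|<T^{-1/3}$. Otherwise, take the largest $h\in[1,H-2]$ with $\delta=|\rho|^h\ge T^{-1/3}$. Then $\sqrt{\delta T}\ge\delta^{-1}\ge\rho^2\min\{|\rho|^{-H},T^{1/3}\}$. Apply Proposition 3.4(a), or part (c) with $\Delta=(1-\rho)\delta$. □

The term $+h$ in Theorem 2.1 must therefore become exponential in the horizon, if the tolerance is to be independent of $T$. By Proposition 3.4(a) and (b), exponential growth is necessary for every causal, invertible stationary ARMA process, since its weights decay geometrically. This includes a Gaussian version of the AR(2) process simulated by Wang & Hyndman (2024).

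## 5 Discussion

Fanning out remains compatible with long-run coverage in the limit. It changes the rate, by an amount determined by the size of the forecast revisions.

The lower bounds concern two-sided control of the coverage error, as in Theorem 2.1. If only undercoverage matters, one can run separate methods and report the running maximum of their thresholds across horizons. The bounds also concern ordered thresholds. They do not cover asymmetric intervals for which only the total width must be non-decreasing.

Some questions remain open. Propositions 3.4(a) and 3.5 differ by a logarithm and a polynomial in $H$, and the constants have not been optimized. For signed scores the bounds match in the examples above, up to these factors, but not for every choice of weights. Finally, FMCP is given $T$ and the model, and we have not analysed a version that learns the model online.

## Appendix A Proofs

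### A.1 Proof of Lemma 3.1

*Proof.* For (a), add a constant to $g$ so that $\mathbb E(f-g)=0$, and write $d^2=\mathbb E(f-g)^2$. Let $\chi(x)=x-\sin(2\pi x)/(2\pi)$. This function fixes the integers, and
$$0\le\chi'(x)=2\sin^2(\pi x)\le\min\{2,2\pi\|x\|\}.$$
Hence $|f-\chi(g)|=|\chi(f)-\chi(g)|\le2|f-g|$. Also $\|g\|\le|f-g|$ pointwise, so $|(\chi\circ g)'|\le2\pi K|f-g|$.

The Gaussian Poincaré inequality, $\operatorname{Var}F(Z)\le\mathbb EF'(Z)^2$, shows that $\chi(g(Z))$ has standard deviation at most $2\pi Kd$. By the triangle inequality, $f(Z)$ has standard deviation at most $(2+2\pi K)d$.

For (b), Gebelein's (1941) inequality states that $\operatorname{Var}\mathbb E[f(U)\mid W]\le r^2\operatorname{Var}f(U)$ for jointly Gaussian $U,W$ with correlation $r$. Take $U=Z+W$, so that $r^2=1-\sigma^{-2}$, and use the law of total variance. The case $\sigma=1$ is immediate. □

### A.2 Proof of Proposition 3.6

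*Proof of (a).* We first show that the method can lower an interior threshold only $O(B)$ times. We then repeat a score until it does so, as in lower bounds for switching-constrained learning (Chen et al. 2020).

A constant sequence shows that $R\ge0$, so we may assume $B\le T/200$. We may also assume finite thresholds, since otherwise $R=\infty$. Write $q_t=q_{t+1|t}$ and $x_t=s_{t+1}$, and call $q_t$ *interior* if it lies in $[0,1)$. We choose $x_1,\dots,x_T$ in turn and set all other scores to zero.

A round $t\ge2$ is *special* in the following cases.

1. Both $q_{t-1}$ and $q_t$ are interior, and $q_t<q_{t-1}$. Choose $x_t=q_{t-1}$.
2. Only $q_t$ is interior. Choose $x_t=1$.
3. Only $q_{t-1}$ is interior. Choose $x_t=0$.

All other rounds are *ordinary*. Let $S_t$ be the sum of $x_i-\alpha$ over ordinary rounds $i<t$. Put $\eta=1/(28B)$ and $r_t=\frac12+\eta S_t$. In an ordinary round, choose $x_t=0$ if $q_t>r_t$, and $x_t=1$ otherwise.

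Equation 1 gives $q_{t+1|t-1}\ge q_{t-1}$, so
$$\sum_{t=2}^T(\mathbb 1\{x_t>q_t\}-\mathbb 1\{x_t>q_{t-1}\})\le E_{T,1}-E_{1,1}-E_{T-1,2}\le2B+1.$$
Let $\zeta(q)$ equal $1$, $\frac12$ or $0$ according as $q<0$, $q$ is interior, or $q\ge1$. Subtract $\zeta(q_t)-\zeta(q_{t-1})$ from the $t$th summand. This changes the total by at most one. The new summand is zero in ordinary rounds and at least $\frac12$ in special rounds. The number $K$ of special rounds therefore satisfies $K\le4B+4\le6B$.

In an ordinary round with $r_t\in[\frac14,\frac34]$, we have $\mathrm{err}_{t+1|t}=x_t$. By induction, $|S_t|\le B+K\le7B$ and $r_t\in[\frac14,\frac34]$ for all $t\le T+1$.

Compare the method with the constant threshold $r_{T+1}$. For $x\in\{0,1\}$ we have $\mathcal L(x,q)\ge(x-\alpha)(x-q)$, with equality when $q\in[0,1]$. Each special round contributes at least $-1$ to the regret. Thus, summing over ordinary rounds,
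$$R+K\ge\sum(x_t-\alpha)(r_{T+1}-r_t)+\sum(x_t-\alpha)(r_t-q_t).$$
The first sum equals $\frac\eta2\{S_{T+1}^2+\sum(x_t-\alpha)^2\}\ge0$. Every term of the second sum is nonnegative.

The number of ordinary rounds with $x_t=0$ is $(1-\alpha)(T-K)-S_{T+1}\ge T/4$. If at least $T/8$ of them have $q_t\ge1$, the second sum is at least $\alpha T/32$.

Otherwise, $N\ge T/8$ of them have interior $q_t$. If such a round is followed by an ordinary round, then $q_{t+1}$ is interior and $q_{t+1}\ge q_t>r_t>r_{t+1}$, so the next round is of the same kind. These rounds therefore form at most $K+1\le7B$ runs. The $j$th round of a run contributes at least $\alpha^2\eta(j-1)$. By the Cauchy–Schwarz inequality and $N\ge14B$, the second sum is at least
$$\frac{\alpha^2\eta}2\left(\frac{N^2}{7B}-N\right)\ge c\,\frac{T^2}{B^2}.$$
In either case $R+6B\ge c\min\{T,T^2/B^2\}$. □

*Proof of (b).* Use blocks of length $L=\lceil T/b\rceil\le2b$. There are at most $2b$ of them. With $\tau(t)$ the first origin of the current block, set $q_{t+h|t}=E_{\tau(t)-1,1}/b$ for every $h$. Equation 1 holds with equality.

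A block that starts with $E_{\tau(t)-1,1}\ge b$ has no misses, and one that starts with $E_{\tau(t)-1,1}<0$ has only misses. Hence $-L\le E_{n,1}\le b+L$, and all thresholds lie in $[-2,3]$.

Let $q^{(j)}$ be the threshold in block $j$, and let $g_j$ be the increment of $E_{n,1}$ over that block. Then $q^{(1)}=0$ and $q^{(j+1)}=q^{(j)}+g_j/b$. By convexity, the one-step regret against any $q\in[0,1]$ is at most
$$\sum_jg_j(q-q^{(j)})\le\frac b2+\frac1{2b}\sum_jg_j^2\le\frac b2+\frac{4T^2}{b^2}.$$

Within any block or initial part of a block, horizon $h$ applies the same threshold as horizon one, to a window of scores shifted by $h-1$. The miss counts differ by at most $H$, and the losses by at most $3H$. The losses of the best constant thresholds at the two horizons differ by at most $H$ in total. Summing over blocks gives both bounds. □
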